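# Safe Learning of State-Independent Lifted Concurrency Conflicts: The Critical Makespan Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A team finishes sooner when its agents act in parallel, but some combinations of actions cannot be executed together. We ask how many observed trajectories are needed to learn such conflicts safely when their number and size are unrestricted. We consider lifted STRIPS domains with a fixed signature and at most $r$ non-agent parameters per action. Joint actions can be serialized, and conflicts depend neither on the state nor on the names of agents and objects. The learner's plans may take $\rho$ times as many steps as the demonstrator's. For $k$ agents, we show that the critical exponent of $\rho$ is $\alpha=(r-1)/(r+1)$. If $\rho=k^a$ with $a>\alpha$, our polynomial-time algorithm, Staged-SAM, safely learns preconditions, effects, and conflicts from a number of trajectories independent of the numbers of agents and objects. If $a<\alpha$ and $r\ge2$, then $\exp(\Theta(k^{1-a}\log k))$ trajectories are sufficient and, in the worst case, necessary for constant accuracy and confidence. The lower bound holds even for learners that are not safe.

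## Introduction

Multi-agent planners need to know what each action does (Brafman and Domshlak 2008) and which actions may run together (Boutilier and Brafman 2001). Conflicts between actions can involve many agents. A bridge may carry only so many vehicles, and robots may be unable to rotate along a cycle of any length (Stern et al. 2019).

The Safe Action Model Learning (SAM) algorithms (Stern and Juba 2017; Juba, Le, and Stern 2021) learn from successful executions and guarantee that the resulting plans work. The manuscript that is our starting point (Anonymous n.d.; see also Mordoch et al. n.d.) extends them to concurrent observations. Its algorithms, MA-SAM and MA-SAM⁺, assume independent actions. For conflicts, it sketches remedies that need extra structure, such as a bound on the size of a conflict, or per-object capacities (Crosby, Jonsson, and Rovatsos 2014). It also proves that if joint actions have unrelated preconditions and effects, they must essentially be learned one at a time.

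This leaves two ways of dealing with general conflicts. One can repeat only observed joint actions, which may require exponentially many observations. Or one can let the $k$ agents take turns, which may multiply the makespan by $k$. How much parallelism can be learned safely from a reasonable amount of data?

We answer this question for lifted, state-independent conflicts among serializable actions. Fix a signature with at most $r$ non-agent parameters per action, and let $\alpha=(r-1)/(r+1)$. For constant accuracy and confidence and large $k$, we obtain the following bounds.

| Permitted slowdown | Trajectories |
|---|---|
| $k^a$, for fixed $0\le a<\alpha$ | $\exp(\Theta(k^{1-a}\log k))$ in the worst case |
| $k^\alpha(\log k)^{O(1)}$ | $(\log k)^{O(1)}$ suffice |
| $k^a$, for fixed $a>\alpha$ | $O(1)$ suffice |

For example, with actions such as (move ?agent ?from ?to), a slowdown slightly above $k^{1/3}$ needs only a constant number of trajectories. A slowdown slightly below $k^{1/3}$ can need more than $\exp(k^{2/3})$.

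Our algorithm, Staged-SAM, never identifies a conflict. It executes a new joint action in stages, each of which is a renamed part of an observed joint action. We show that every joint action splits into pieces of only a few kinds, and that one example of a kind is enough to stage every piece of that kind.

The closest mathematical work concerns two edge-disjoint isomorphic subhypergraphs of an $r$-uniform hypergraph with $k$ edges. Erdős, Pach, and Pyber (1988) showed that their size can be limited to about $k^{2/(r+1)}$. This is tight up to logarithmic factors for $r=2$ (see also Lee, Loh, and Sudakov 2013), for $r=3$ (Gould and Rödl 1993), and for $r=4,5,6$ (Horn, Koubek, and Rödl 2016). Our lower bound adapts their random construction. Our upper bound has a different task: it must efficiently cover *all* of one hypergraph by parts of another, knowing only that the two share a short numerical profile. Chung, Erdős, and Graham (1982) studied common decompositions of hypergraphs that share just their numbers of vertices and edges.

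## Background and Problem Definition

A *signature* lists finitely many types, lifted fluents, and lifted actions. Every object has exactly one type. Each lifted action has one parameter for the acting agent and at most $r\ge1$ other parameters, none of which has an agent type. We call $r$ the *width*, and write $b$ for the number of lifted actions. Grounded actions bind distinct parameters to distinct objects.

A *parameter-bound literal* (pb-literal) of a lifted action is a literal over its parameters. The real action model $M^*$ gives each lifted action a set of pb-literals as preconditions and a consistent set as effects.

A *joint action* $\hat a$ is a set of grounded actions with distinct agents. Two actions *interfere* if an effect of one negates a precondition or an effect of the other. A joint action is *enabled* in a state $s$ if all its preconditions hold in $s$ and no two of its actions interfere. In that case, $\hat a(s)$ denotes $s$ updated with all its effects. A *renaming* is an injective, type-preserving map on objects, including agents.

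**Definition 1 (Domain with conflicts).** A domain with conflicts consists of $M^*$ and a family $\mathcal K$ of *conflict-free* joint actions that is closed under taking subsets and under renaming. A joint action is *applicable* in $s$ if it is enabled in $s$ and belongs to $\mathcal K$.

The family $\mathcal K$ need not have a short description. Capacity limits and the prohibition of cycles are both special cases.

A problem specifies finitely many objects, including at most $k$ agents, an initial state, and a conjunctive goal. A valid plan $\pi$ is a sequence of successively applicable joint actions that reaches the goal. Its *makespan* $|\pi|$ is its length. Its *trajectory* is the corresponding sequence of triplets $\langle s,\hat a,s'\rangle$.

**Definition 2 (Learning with slowdown).** Let $\mathcal D$ be a distribution over pairs $(\Pi,\pi)$ of a problem and a valid plan. A learner receives $N$ independent draws with their trajectories. Given a new problem, it returns a plan or abstains.

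- It is *safe* if every plan it returns is valid.
- It is *$(\rho,\epsilon,\delta)$-complete* if, with probability at least $1-\delta$ over training, the following holds. For a fresh $(\Pi,\pi)\sim\mathcal D$, given only $\Pi$, it returns a valid plan of makespan at most $\rho|\pi|$ with probability at least $1-\epsilon$.

Both requirements range over all domains with the given signature and all $\mathcal D$.

**Assumptions** Trajectories are fully observed and noise-free. The learner knows the signature and $k\ge2$, but neither $M^*$ nor $\mathcal K$. Constants in asymptotic notation may depend on the signature. Non-interference is the usual condition for parallel plans (Blum and Furst 1997). It is stronger than the well-definedness assumed by MA-SAM, and it allows joint actions to be serialized.

**Observation 1.** Let $\hat a$ be enabled in $s$ and be partitioned into members of $\mathcal K$. These members can be applied one after another from $s$, and the final state is $\hat a(s)$.

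Indeed, no part falsifies a precondition of a later part or undoes an effect of an earlier one. We call the parts *stages*. The remaining proofs are in the supplementary material, which follows the references.

## Staged-SAM

Staged-SAM associates a set of *features* with every pair $(s,\hat a)$ and records the features that occur in training. The learned model *admits* $\hat a$ in $s$ if all features of $(s,\hat a)$ have been recorded.

**Learning preconditions and effects** Let $\Psi$ be the set of pairs $(\mathsf a,\lambda)$ in which $\lambda$ is a pb-literal of the lifted action $\mathsf a$. For a grounded literal $l$, let $C(l,\hat a)\subseteq\Psi$ contain the pairs for which some instance of $\mathsf a$ in $\hat a$ grounds $\lambda$ to $l$. This is the set from which MA-SAM builds an effect clause. The first three kinds of features of $(s,\hat a)$ are:

1. every $(\mathsf a,\lambda)$ that some action of $\hat a$ grounds to a literal false in $s$;
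2. the class, up to renaming, of every two-element subset of $\hat a$;
3. every nonempty set $C(l,\hat a)$ for which $l$ is false in $s$.

A feature $C(l,\hat a)$ observed in $\langle s,\hat a,s'\rangle$ is marked *positive* if $l\in s'$. The learned model predicts that a false literal becomes true exactly when its set is marked positive. There are at most $\Phi_0=|\Psi|+b^2(r+1)^r+2^{|\Psi|}$ features of these kinds.

**Observation 2.** If all features of kinds 1–3 of $(s,\hat a)$ have been recorded, then $\hat a$ is enabled in $s$ and the predicted state is $\hat a(s)$.

**Learning conflicts** Fix an integer $2\le\beta\le k$, which controls how coarsely we round. Put
$$\Lambda=1+\lfloor\log_\beta k\rfloor,\qquad L=\Lambda^{2^r},\qquad \theta=\frac1{8r\,4^r\beta^4}.$$
The *tuple* of an action lists its non-agent arguments. We pad tuples to length $r$, using one fixed dummy object per position. For $I\subseteq[r]=\{1,\dots,r\}$, let $x_I$ be the projection of the tuple $x$ to $I$. A set of tuples is *partite* if no object occurs in two different positions.

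Several agents may execute the same lifted action $\mathsf a$ on the same tuple $x$. Write their number in base $\beta$, with digits $c_j(x)$. For $0\le j<\Lambda$ and $1\le e<\beta$, the *layer* $(\mathsf a,j,e)$ consists of the tuples with $c_j(x)\ge e$. Each such tuple is assigned $\mu=\beta^j$ of its agents. This partitions $\hat a$ into at most $b\beta\Lambda$ layers, each with a constant *multiplicity* $\mu$.

Algorithm 1 splits a layer into *pieces*, breaking ties by a fixed rule. Step 3 is the passage to a spread link used for sunflowers (Alweiss et al. 2021). Steps 4 and 5 are a standard uniformization (cf. Alon et al. 2007).

> **Algorithm 1: Decompose.** While the layer is nonempty:
>
> 1. Find a partite set $R$ containing at least an $r^{-r}$ fraction of the remaining tuples.
> 2. Let $B\ge1$ be the largest power of $\beta$ with $B^{(r+1)/2}\le|R|$.
> 3. Choose a largest $J\subseteq[r]$ for which some set $R'=\{x\in R:x_J=u\}$ has $|R'|\ge|R|B^{-|J|/2}$. Put $Q=[r]\setminus J$.
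> 4. For $x\in R'$ and $I\subseteq Q$, round $|\{y\in R':y_I=x_I\}|$ down to a power of $\beta$, denoted $d_I(x)$.
> 5. Let $H$ be a largest subset of $R'$ on which the vector $(d_I)_{I\subseteq Q}$ is constant. Put $n_I=d_\emptyset/d_I$.
> 6. Output $H$ with *profile* $(J,B,(n_I)_{I\subseteq Q})$, and remove $H$ from the layer.

**Definition 3.** Write $m=n_Q$. A partite set $H$ *fits* the profile $(J,B,(n_I))$ if the following hold.

- **(F1)** All tuples of $H$ coincide on $J$, and $|H|\ge m/L$.
- **(F2)** For $U\subseteq I\subseteq Q$ and $x\in H$, we have $|\{y_I:y\in H,\ y_U=x_U\}|\le\beta n_I/n_U$.
- **(F3)** The numbers $n_I$ are nondecreasing under inclusion, $\beta n_I\ge B^{|I|/2}$ for all $I\subseteq Q$, and $\beta m\ge B^{(|Q|+1)/2}$.

**Lemma 1.** Algorithm 1 runs in deterministic polynomial time, and every piece fits its profile. The pieces of one layer, each taken with its own $B$, satisfy
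$$\sum_H |H|/B\le r^2\beta k^\alpha(1+\ln k).$$

The fourth kind of feature is the triple (lifted action, multiplicity, profile) of a piece of $\hat a$. There are at most $b2^r\Lambda^{2^r+2}$ such triples. For each recorded triple, Staged-SAM stores one observed piece $H'$, with its agents.

**Staging** Algorithm 2 maps part of a new piece $H$ into the stored piece $H'$. In some positions, it aligns objects by hashing them to $B$ values. In the others, it thins the tuples until their objects are all different. Hashing needs few objects to be in play, and thinning needs many. The difficulty is that hashing one position changes how many objects remain in the others. Step 1 resolves this dependence from the profile alone, so the same choice works for both pieces.

> **Algorithm 2: Match$(H,H')$.**
>
> 1. Start with $S=\emptyset$. While some $z\in Q\setminus S$ and $I\subseteq S$ satisfy $n_In_{I\cup\{z\}}\le\theta B^{|I|+1}$, set $I_z=I$ and add $z$ to $S$.
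> 2. For $i\in S$, draw independent uniformly random functions $f_i,g_i$ from objects to $[B]$. A pair $(x,x')\in H\times H'$ *matches on* $I\subseteq S$ if $f_i(x_i)=g_i(x'_i)$ for all $i\in I$.
> 3. *Select* each pair that matches on $S$ independently with probability $p=\theta^2B^{|S|+1}/m^2$.
> 4. For $z\in S$, let $V_z$ and $V'_z$ be the sets of objects $y_z$ and $y'_z$, respectively, over all pairs $(y,y')$ that match on $I_z$.
> 5. Call a selected pair $(x,x')$ *bad at* $z\in S$ if $f_z(x_z)\in f_z(V_z\setminus\{x_z\})$ or $g_z(x'_z)\in g_z(V'_z\setminus\{x'_z\})$. Call it bad at $z\in Q\setminus S$ if another selected pair $(y,y')$ has $y_z=x_z$ or $y'_z=x'_z$.
> 6. Return the set $\Gamma$ of selected pairs that are bad at no position.

**Lemma 2.** Let $H$ and $H'$ fit the same profile. Then $p\le1$, and:

- (a) for all $(x,x'),(y,y')\in\Gamma$ and $i\in[r]$, we have $x_i=y_i$ if and only if $x'_i=y'_i$;
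- (b) each $x\in H$ is the first member of a pair in $\Gamma$ with probability at least $\theta^2B/(2Lm)$.

To stage $H$, Staged-SAM runs Match independently
$$\tau=\lceil 2Lm\ln(2k)/(\theta^2B)\rceil$$
times, and starts over if some tuple is left uncovered. Each run contributes at most one stage, consisting of the actions of the piece whose tuples it covers for the first time.

**Planning** Given a problem, we find a shortest sequence of admitted joint actions that reaches the goal in the learned model, and stage each of them. We abstain if there is no such sequence. The states between stages need not be known to the learner.

**Theorem 1.** For every fixed signature of width $r\ge1$, Staged-SAM is safe on the domains of Definition 1. It is $(\rho,\epsilon,\delta)$-complete with
$$\rho=O\!\left(\beta^{10}\Lambda^{2^{r+1}+1}k^{\alpha}\log^2k\right),\qquad N=O\!\left(\frac{\Lambda^{2^r+2}+\log(1/\delta)}{\epsilon}\right).$$
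Learning, testing admission, and predicting states take polynomial time. Staging takes expected polynomial time.

As with other SAM algorithms, the time bound excludes the search for a plan. The constant in $N$ includes $\Phi_0$, which is exponential in the number of pb-literals.

## Learning with a Smaller Slowdown

A simpler learner cuts each joint action into $\lfloor\rho\rfloor$ groups and memorizes the groups up to renaming.

**Theorem 2.** For every fixed signature and $1\le\rho\le k$, the domains of Definition 1 have a safe $(\rho,\epsilon,\delta)$-complete learner that uses $\big(\exp(O((k/\rho)\log k))+\ln(1/\delta)\big)/\epsilon$ trajectories.

Below the exponent $\alpha$, this is essentially optimal, even without safety.

**Theorem 3.** For every $r\ge2$, there is a signature of width $r$ with a single lifted action for which the following holds. For all sufficiently large $k$, all $1\le\rho\le k^\alpha/\ln k$, and all $\epsilon,\delta\le1/4$, every $(\rho,\epsilon,\delta)$-complete learner needs
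$$N\ge(k^\alpha/\rho)^{k/(3\rho)}.$$
This holds even if the learner knows $M^*$ and is not safe.

**Corollary 1.** Fix a signature of width $r$ and $0<\epsilon,\delta\le1/4$, and let $k$ be sufficiently large. Safe learning of the domains of Definition 1 is possible:

1. with slowdown $O(k^\alpha(\log k)^{2^{r+1}+3})$, from $O((\log k)^{2^r+2})$ trajectories;
2. with slowdown $k^a$ for fixed $a>\alpha$, from $O(1)$ trajectories;
3. with slowdown $k^a$ for fixed $0\le a<\alpha$, from $\exp(O(k^{1-a}\log k))$ trajectories. For the signature of Theorem 3, $\exp(\Omega(k^{1-a}\log k))$ are necessary.

## Relaxing the Assumptions

**State-Dependent Conflicts** Some restriction on state dependence is necessary. One binary fluent can prevent a learner with polynomially many trajectories from gaining more than a logarithmic factor over taking turns.

**Proposition 1.** Suppose that conflicts may also depend on the graph that a static binary fluent induces on the objects of a joint action. For a signature of width 1, sufficiently large $k$, and $1\le\rho\le k/(10\log_2k)$, every $(\rho,1/4,1/4)$-complete learner needs $2^{\Omega(k^2/\rho^2)}$ trajectories.

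**Named Agents** Without closure under renaming, the problem is governed by a classical extremal quantity. Consider $n$ grounded actions divided among the agents, with known preconditions and effects, and let $\mathcal K$ be closed only under subsets. For an integer $\rho\ge1$, let $F$ be the largest size of a *cover-free* family of nonempty joint actions, meaning that no member lies in the union of at most $\rho$ others.

**Proposition 2.** In this setting, $\lceil F/(\epsilon\delta)\rceil$ trajectories suffice for a safe $(\rho,\epsilon,\delta)$-complete learner. For some choice of preconditions and effects, every $(\rho,1/4,1/4)$-complete learner needs at least $(F-n)/16$.

Füredi (1996) proved that $F\le\rho+\binom nt$, where $t=\lceil(n-\rho)/\binom{\rho+1}2\rceil$. Hence $O(n/(\epsilon\delta))$ trajectories suffice when $\sqrt{2n}\le\rho<n$.

## Conclusion and Future Work

For serializable lifted domains with a fixed signature and state-independent conflicts, the critical slowdown is $k^{(r-1)/(r+1)}$, up to polylogarithmic factors. At any larger exponent, the number of trajectories needed does not grow with the team. At any smaller exponent, memorization is essentially optimal in the worst case.

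We have not closed the polylogarithmic window around the threshold, and we have not determined the threshold when objects can be renamed but agents cannot. Our learned model is a procedure rather than a PDDL domain. Connecting it to a planner and evaluating it experimentally are left for future work.

## References

Alon, N.; Newman, I.; Shen, A.; Tardos, G.; and Vereshchagin, N. 2007. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics*, 28(1).

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3).

Anonymous. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Observations. Manuscript.

Blum, A. L.; and Furst, M. L. 1997. Fast planning through planning graph analysis. *Artificial Intelligence*, 90.

Boutilier, C.; and Brafman, R. I. 2001. Partial-order planning with concurrent interacting actions. *JAIR*, 14: 105–136.

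Brafman, R. I.; and Domshlak, C. 2008. From One to Many: Planning for Loosely Coupled Multi-Agent Systems. In *ICAPS*, 28–35.

Chung, F. R. K.; Erdős, P.; and Graham, R. L. 1982. Minimal decompositions of hypergraphs into mutually isomorphic subhypergraphs. *Journal of Combinatorial Theory A*, 32: 241–251.

Crosby, M.; Jonsson, A.; and Rovatsos, M. 2014. A Single-Agent Approach to Multiagent Planning. In *ECAI*, 237–242.

Erdős, P.; Pach, J.; and Pyber, L. 1988. Isomorphic subgraphs in a graph. *Colloq. Math. Soc. János Bolyai*, 52: 553–556.

Füredi, Z. 1996. On r-cover-free families. *Journal of Combinatorial Theory A*, 73(1).

Gould, R. J.; and Rödl, V. 1993. On isomorphic subgraphs. *Discrete Mathematics*, 118: 259–262.

Horn, P.; Koubek, V.; and Rödl, V. 2016. Isomorphic edge disjoint subgraphs of hypergraphs. *Random Structures & Algorithms*, 48(4): 767–793.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *KR*, 379–389.

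Lee, C.; Loh, P.-S.; and Sudakov, B. 2013. Self-similarity of graphs. *SIAM Journal on Discrete Mathematics*, 27(2).

Mordoch, A.; Karat, O.; Shmilovich, L.; Benyamin, Y.; Juba, B.; and Stern, R. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Joint Action Observations. *JAIR*. jair.org/index.php/jair/article/view/20494.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *IJCAI*, 4405–4411.

Stern, R.; et al. 2019. Multi-Agent Pathfinding: Definitions, Variants, and Benchmarks. In *SoCS*.

## Supplementary Material

### Proof of Observation 2

A recorded feature of kind 1 is not a precondition, since the action was applied while it was false. So every precondition of $\hat a$ holds in $s$. Observed pairs of actions do not interfere, and interference is invariant under renaming. So $\hat a$ is enabled.

A false literal $l$ becomes true exactly when $C(l,\hat a)$ contains a pair $(\mathsf a,\lambda)$ in which $\lambda$ is an effect of $\mathsf a$. This depends only on the set $C(l,\hat a)$, so the recorded mark gives the correct answer. Every fluent has exactly one false literal, so these answers determine $\hat a(s)$. ∎

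### Proof of Lemma 1

**Running time** Color each object independently and uniformly from $[r]$. Keep a tuple if its $i$th entry has color $i$ for every $i$. The kept tuples form a partite set. The entries of a tuple are distinct, so it is kept with probability $r^{-r}$. The method of conditional expectations therefore implements Step 1 deterministically. Step 3 is well defined because $J=\emptyset$ qualifies. The other steps only count projections, and every iteration removes at least one tuple.

**Fitting** Since $R'$ is a set whose tuples coincide on $J$, we have $d_Q=1$. Thus $m=d_\emptyset$ and $m\le|R'|<\beta m$. There are at most $L$ vectors $(d_I)$, so $|H|\ge|R'|/L\ge m/L$. This gives (F1).

For (F2), fewer than $\beta d_U$ tuples of $R'$ extend $x_U$. Each projection $y_I$ being counted is extended by at least $d_I$ of them, and different projections have disjoint sets of extensions. The count is therefore at most $\beta d_U/d_I=\beta n_I/n_U$.

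For (F3), $d_I$ is nonincreasing under inclusion, so $n_I$ is nondecreasing. For nonempty $I\subseteq Q$, the maximality of $J$ gives
$$d_I<|R|B^{-(|J|+|I|)/2}\le|R'|B^{-|I|/2}.$$
Hence $\beta n_I=\beta m/d_I\ge B^{|I|/2}$. The case $I=\emptyset$ is trivial. Finally,
$$\beta m>|R'|\ge|R|B^{-|J|/2}\ge B^{(|Q|+1)/2}.$$

**The sum** Suppose that $M$ tuples remain when $H$ is extracted. Then
$$\beta B>(r^{-r}M)^{2/(r+1)}\ge M^{1-\alpha}/r^2,$$
and so
$$|H|/B\le r^2\beta\sum_{t=M-|H|+1}^{M}t^{\alpha-1}.$$
The ranges of $t$ for different pieces are disjoint subsets of $[k]$, and $t^{\alpha-1}\le k^\alpha/t$. Summing proves the claim. ∎

### Proof of Lemma 2

By (F3), $B^{|S|+1}\le\beta^2m^2$, so $p\le\theta^2\beta^2\le1$. Step 1 guarantees the following two properties.

- If $z\in S$, then $I_z\subseteq S\setminus\{z\}$ and
$$n_{I_z}n_{I_z\cup\{z\}}\le\theta B^{|I_z|+1}.\tag{1}$$
- If $z\in Q\setminus S$, then for every $I\subseteq S$,
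$$n_In_{I\cup\{z\}}>\theta B^{|I|+1}.\tag{2}$$

**Part (a)** Take distinct pairs $(x,x'),(y,y')\in\Gamma$. In a position of $J$, both equalities hold by (F1). In a position of $Q\setminus S$, both fail, since neither pair is bad.

Now let $z\in S$ and suppose that $x_z=y_z$. Then
$$g_z(x'_z)=f_z(x_z)=f_z(y_z)=g_z(y'_z).$$
The pair $(y,y')$ matches on $I_z$, so $y'_z\in V'_z$. Since $(x,x')$ is not bad at $z$, we get $x'_z=y'_z$. The converse is symmetric.

**Part (b)** Fix $(x,x')\in H\times H'$. It is selected with probability $B^{-|S|}p=\theta^2B/m^2$. We condition on this event.

The conditioning only imposes $f_i(x_i)=g_i(x'_i)$ for $i\in S$ and fixes the selection coin of this pair. All other hash values and coins remain independent, with their original distributions.

Consider a pair $(y,y')$ and a set $I\subseteq S$, and let
$$U=\{i\in I:y_i=x_i\},\qquad U'=\{i\in I:y'_i=x'_i\}.$$
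In a position of $U\cap U'$, the pair matches with certainty. In any other position of $I$, at least one of its two hash values is unconstrained. Hence
$$\Pr[(y,y')\text{ matches on }I]=B^{-|I|+|U\cap U'|}.\tag{3}$$

*Hashed positions.* Let $z\in S$ and $I=I_z$. The size of $V_z$ is at most the number of pairs of projections $(y_{I\cup\{z\}},y'_I)$ that match on $I$. Group these by $(U,U')$. Applying (F2) to both pieces, and then (3), gives
$$\mathbb E|V_z|\le\sum_{U,U'\subseteq I}\frac{\beta n_{I\cup\{z\}}}{n_U}\cdot\frac{\beta n_I}{n_{U'}}\cdot B^{-|I|+|U\cap U'|}.$$
By (F3), $n_Un_{U'}\ge n_{U\cap U'}^2\ge B^{|U\cap U'|}/\beta^2$. Together with (1), this bounds each term by $\beta^4\theta B$. Therefore
$$\mathbb E|V_z|\le4^r\beta^4\theta B=\frac B{8r}.$$
Since $z\notin I$, the set $V_z$ is independent of $f_z$. Each of its members other than $x_z$ receives the value $f_z(x_z)$ with probability $1/B$. A collision thus has probability at most $1/(8r)$. The same argument applies to $V'_z$, so the pair is bad at $z$ with probability at most $1/(4r)$.

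*Thinned positions.* Let $z\in Q\setminus S$. Group the other pairs with $y_z=x_z$ by $(U,U')$, now taking $I=S$. By (F2) and (3), the expected number of them that are selected is at most
$$\sum_{U,U'\subseteq S}\frac{\beta m}{n_{U\cup\{z\}}}\cdot\frac{\beta m}{n_{U'}}\cdot B^{-|S|+|U\cap U'|}\,p
=\beta^2\theta^2\sum_{U,U'\subseteq S}\frac{B^{|U\cap U'|+1}}{n_{U\cup\{z\}}\,n_{U'}}.$$
By monotonicity and (2), applied to $U\cap U'$, each fraction is less than $1/\theta$. The expectation is therefore at most $4^r\beta^2\theta\le1/(8r)$. The same bound holds for pairs with $y'_z=x'_z$. Again, the pair is bad at $z$ with probability at most $1/(4r)$.

*Conclusion.* By a union bound over $Q$, the pair is bad somewhere with conditional probability at most $1/4$. Removing the conditioning gives
$$\Pr[(x,x')\in\Gamma]\ge\frac{\theta^2B}{2m^2}.$$
For fixed $x$, part (a) shows that these events are disjoint for different $x'$. Summing over the at least $m/L$ tuples of $H'$ proves (b). ∎

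### Proof of Theorem 1

**Safety** Consider a stage obtained from $\Gamma$. Map $x_i$ to $x'_i$ for every $(x,x')\in\Gamma$ and every position $i$. By Lemma 2(a), this map is well defined and injective within each position. Both pieces are partite, so it is well defined and injective overall. It preserves types because the pieces belong to the same lifted action.

The pieces also have the same multiplicity $\mu$, so we can map the $\mu$ agents of $x$ to those of $x'$. Every agent occurs only once in a joint action, so the extended map is a renaming. It sends the stage into an observed joint action. Hence the stage belongs to $\mathcal K$, whatever the random choices were.

By Observations 1 and 2, the stages of an admitted joint action are successively applicable and end in the predicted state. Induction along the plan proves safety.

**Slowdown and time** By Lemma 2(b), $\tau$ runs miss a given tuple with probability at most $1/(2k)$. Since $|H|\le k$, each attempt covers $H$ with probability at least $1/2$. A run takes polynomial time, and $\tau$ is polynomial in $k$. Computing features takes polynomial time by Lemma 1. This gives the time bounds.

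Lemma 2(b) also implies that $2Lm/(\theta^2B)\ge1$, so rounding up at most doubles $\tau$. Using $m\le L|H|$, we obtain
$$\tau\le4L^2\theta^{-2}\ln(2k)\,|H|/B.$$
By Lemma 1, the number of stages of one joint action is at most
$$b\beta\Lambda\cdot4L^2\theta^{-2}\ln(2k)\cdot r^2\beta k^\alpha(1+\ln k).$$
Since $\theta^{-2}=O(\beta^8)$, this is the stated $\rho$.

**Completeness** There are $\Phi\le\Phi_0+b2^r\Lambda^{2^r+2}$ possible features. Call a set $W$ of features *poor* if a random trajectory has a feature outside $W$ with probability greater than $\epsilon$. A fixed poor set contains all the training features with probability at most $e^{-\epsilon N}$. There are at most $2^\Phi$ poor sets. Thus, for
$$N\ge\frac{\Phi\ln2+\ln(1/\delta)}\epsilon,\tag{4}$$
the recorded set is poor with probability at most $\delta$.

If it is not poor, then with probability at least $1-\epsilon$, every step of a fresh demonstration $\pi$ is admitted and correctly predicted. The shortest admitted plan then has at most $|\pi|$ joint actions, and so at most $\rho|\pi|$ stages. ∎

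### Proof of Theorem 2

Cut every joint action, by a fixed rule, into at most $\lfloor\rho\rfloor$ groups of at most $t=\lceil k/\lfloor\rho\rfloor\rceil\le3k/\rho$ actions. Replace the features of the fourth kind by the classes of these groups up to renaming, and use the groups as stages. A group whose class was recorded belongs to $\mathcal K$, so the learner is safe.

A group contains at most $rt$ non-agent objects, and its agents are distinct. There are therefore at most $(1+b(rt)^r)^t=\exp(O(t\log k))$ classes. Now apply (4). ∎

### A Lemma for the Lower Bounds

**Lemma 3.** Suppose that there are problems $\Pi_1,\dots,\Pi_T$ and, for each $\xi\in\{0,1\}^T$, a domain with a demonstration for each problem, such that:

- the demonstration of $\Pi_j$ and its trajectory depend only on $j$ and $\xi_j$;
- if $\xi_j=1$, the demonstration has makespan 1;
- if $\xi_j=0$, then $\Pi_j$ has no valid plan of makespan at most $\rho$.

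Then every learner that is $(\rho,1/4,1/4)$-complete on these domains needs $N\ge T/16$.

*Proof.* Let $\mathcal D$ be uniform over the $T$ demonstrations. For every $\xi$, a complete learner succeeds with overall probability at least $9/16$.

Now draw $\xi$ uniformly. The test index $j$ occurs in training with probability at most $N/T$. If it does not, then $\xi_j$ is uniform and independent of the learner's output. An output of makespan at most $\rho$ fails when $\xi_j=0$. Any other output, including abstention, fails when $\xi_j=1$. Hence $9/16\le N/T+1/2$. ∎

### Proof of Theorem 3

Put
$$w=k^\alpha/\rho\ge\ln k,\qquad t=\lceil k/\rho\rceil,\qquad v=\Big\lfloor\frac t{r\ln k}\Big\rfloor,\qquad\gamma=\frac{tv^r}{ek^2}.$$
Then $k^{2/(r+1)}w\le t\le k$. For large $k$, we have $v\ge t/(2r\ln k)$, and so
$$\gamma\ge\frac{w^{r+1}}{e(2r\ln k)^r}\ge\frac w{e(2r)^r}\ge e\,w^{5/6}.$$
In particular, $v^r=\gamma ek^2/t\ge k$.

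**Dissimilar sets of tuples** Let $H$ and $H'$ be independent uniformly random $k$-subsets of $[v]^r$. Let $\sigma$ permute each of the $r$ copies of $[v]$ separately. For fixed $\sigma$,
$$\Pr[|H\cap\sigma(H')|\ge t]\le\binom kt\Big(\frac k{v^r}\Big)^t\le\gamma^{-t}.$$
There are $(v!)^r\le e^{rv\ln k}\le e^t$ choices of $\sigma$. So some $\sigma$ gives an overlap of at least $t$ with probability at most $(e/\gamma)^t$.

Draw $T=\lfloor(\gamma/e)^{t/2}\rfloor$ sets independently. The expected number of pairs with such an overlap is at most $1/2$. Hence there exist $H_1,\dots,H_T$ with
$$|H_j\cap\sigma(H_{j'})|<t\quad\text{for all }j\ne j'\text{ and all }\sigma.\tag{5}$$

**The domains** The signature has an agent type and $r$ further types. Its one action, $\mathrm{do}(\mathit{agent},o_1,\dots,o_r)$, takes one object of each type. It has precondition $\mathrm{job}(o_1,\dots,o_r)$ and effect $\mathrm{done}(o_1,\dots,o_r)$. No two actions interfere.

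Problem $\Pi_j$ has $k$ agents and $v$ objects of each other type. Initially, job holds exactly on $H_j$, and done holds nowhere. The goal is done on all of $H_j$. Let $\hat a_j$ be a joint action that assigns one agent to each tuple of $H_j$.

Given $\xi$, let $\mathcal K$ be the closure, under subsets and renaming, of the single actions and of those $\hat a_j$ with $\xi_j=1$. The demonstration for $\Pi_j$ is $\hat a_j$ if $\xi_j=1$, and a fixed sequential plan otherwise.

Suppose that $\xi_j=0$ and that a valid plan for $\Pi_j$ has at most $\rho$ steps. Some step performs at least $t\ge2$ distinct tuples of $H_j$. That step must be a renaming of a subset of some $\hat a_{j'}$ with $j'\ne j$. The renaming preserves types, so it extends to a permutation of each copy of $[v]$. This contradicts (5).

Lemma 3 now gives $N\ge T/16\ge\lfloor w^{5t/12}\rfloor/16\ge w^{t/3}$ for large $k$. ∎

### Proof of Corollary 1

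For part 1, take $\beta=2$ in Theorem 1. For part 2, put $\eta=\min(a-\alpha,1)$ and $\beta=\lceil k^{\eta/11}\rceil$. Then $\Lambda\le1+11/\eta$, and the slowdown is $O(k^{\alpha+10\eta/11}\log^2k)$, which is at most $k^a$ for large $k$. Part 3 follows from Theorems 2 and 3 with $\rho=k^a$. ∎

### Proof of Proposition 1

Let $t=\lceil k/\rho\rceil\ge10\log_2k$. Two independent uniformly random graphs on $k$ vertices have isomorphic induced subgraphs on $t$ vertices with probability at most $k^{2t}2^{-t(t-1)/2}\le2^{-t^2/4}$. So there are $T=\lfloor2^{t^2/8}\rfloor$ graphs $X_j$, no two of which have such subgraphs.

Problem $\Pi_j$ has $k$ agents and $k$ other objects, on which the static fluent describes $X_j$. Its goal is $\mathrm{done}(o)$ for each of these objects, and this is the sole effect of $\mathrm{do}(\mathit{agent},o)$.

Single actions are conflict-free. A larger joint action is conflict-free exactly when its objects are distinct and induce a graph isomorphic to an induced subgraph of some $X_j$ with $\xi_j=1$. Demonstrations are as in Theorem 3. A plan with at most $\rho$ steps acts on at least $t$ objects in one step, which is impossible for $\Pi_j$ if $\xi_j=0$. Apply Lemma 3. ∎

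### Proof of Proposition 2

**Upper bound** Admit an enabled joint action if it lies in the union of at most $\rho$ observed ones. Such a cover yields at most $\rho$ conflict-free stages.

Among $N+1$ trajectories, call one *exceptional* if it contains a joint action that is not admitted given the other $N$. Choosing one such joint action from each exceptional trajectory gives a cover-free family. So at most $F$ trajectories are exceptional. By symmetry, the expected failure probability is at most $F/(N+1)$. Markov's inequality gives the claim.

**Lower bound** Start from a cover-free family of size $F$. While some member contains an action that belongs to no other member, delete it. Each deletion removes an action from the union of the family, so $T\ge F-n$ members $\hat a_j$ remain.

Give every action no preconditions and its own fluent as its sole effect. Problem $\Pi_j$ starts with all fluents false and asks for those of $\hat a_j$. Let $\mathcal K$ be the closure under subsets of the single actions and of those $\hat a_j$ with $\xi_j=1$. Demonstrations are again as in Theorem 3.

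Every action of $\hat a_j$ belongs to another remaining member. So if $\xi_j=0$, a valid plan with at most $\rho$ steps would cover $\hat a_j$ by at most $\rho$ other members, which is impossible. Apply Lemma 3. ∎
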